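# The Instance-Optimal Price of Safety Identification in CMDPs with Step-Wise Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every episodic tabular constrained MDP with step-wise constraints, how much regret is caused by not knowing the safe subgraph. Zuo et al. (2026) bound this price by $\sqrt{\min\{K,\mathcal C\}}$, where $K$ is the number of episodes and $\mathcal C$ is their identification complexity. We show that the optimal term is the *exposure threshold* $\Psi_K(W)$, which depends on the transition kernel, the mean costs, and a violation budget $W$. An efficient algorithm attains regret
$$\widetilde{\mathcal O}\Big(\sqrt{SAH\min\{\mathbb V_\Sigma,K\mathrm{Var}^\star\}}\Big)+\mathrm{poly}\cdot\Psi_K(W)$$
and keeps the leading terms of the known violation bounds. A matching lower bound on the identification term holds for each kernel, each cost function, each $K$, and each $W$. The bounds match up to factors polynomial in $S,A,H,\log K$, and these factors involve no transition probability or cost gap. The improvement can be exponential: on a three-state instance, the algorithm of Zuo et al. has regret $\widetilde\Omega(\sqrt K)$, while ours has polylogarithmic regret and violation.

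## 1 Introduction

A step-wise constraint requires every decision to have mean cost below a threshold. An action can break this requirement indirectly, by leading with small probability to a state from which no policy is feasible. The actions that avoid both kinds of failure form the safe subgraph, which a learner must discover from data (Xiong et al., 2023).

Zuo et al. (2026) showed that regret can adapt to the variance inside this unknown subgraph. Their algorithm, SVAE, satisfies
$$\mathcal R(K)\le\widetilde{\mathcal O}\Big(\sqrt{SAH\min\{\mathbb V_\Sigma,K\mathrm{Var}^\star\}}+S\sqrt{AH^3\min\{K,\mathcal C\}}+S^2AH^2\Big).\tag{1}$$
The middle term is the price of identifying unsafe actions. The quantity $\mathcal C$ multiplies inverse transition probabilities along paths, so it can be exponential in $H$, and the term can cancel the whole benefit of low variance. Their regret lower bound covers $\mathcal C=O(SAH)$, where the term is no larger than a polynomial in $S,A,H$.

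Our starting point is that a learner need not observe a rare failure from beginning to end. It can probe each link of the failure separately, in episodes that earn little reward. Such probes cost regret and sometimes violation, but they can replace a much longer wait. This raises two questions:

> *(i) For a given transition kernel and cost function, what is the smallest term that can replace the middle term of (1)?*
> *(ii) Can one efficient algorithm attain it on every instance?*

We answer both, up to polynomial factors.

- **Exposure threshold.** Section 3 defines $\Psi_K(W)$ through capacitated flows. It is at most $\max\{1,\sqrt{\min\{K,\mathcal C\}}\}$ and can be exponentially smaller.
- **An efficient algorithm.** Section 4 presents Budgeted Active Probing (BAP), which adds one planning pass to SVAE. It attains $\Psi_K(W)$ without computing it (Theorems 1 and 2).
- **A lower bound for every instance.** No variance-adaptive learner improves on $\Psi_K$ by more than a polynomial factor, even if it is designed for the given kernel and costs (Theorem 3).
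- **Suboptimality of optimism.** SVAE can have regret $\widetilde\Omega(\sqrt K)$ where polylogarithmic regret and violation are attainable (Theorem 4).

We do not optimize the polynomial factors, and their degrees are large. Bound (1) can therefore be smaller than ours when $\sqrt{\mathcal C}$ is already close to $\Psi_K(W)$.

### 1.1 Related Work

**Safe reinforcement learning.** Instantaneous constraints have been studied with known safe actions or subgraphs (Amani et al., 2021; Shi et al., 2023), and with a feasible action at every state (Wei et al., 2024). The recursive elimination of dead ends that we use comes from Xiong et al. (2023). Zuo et al. (2026) is the closest work, and we reuse its estimates, candidate sets, and optimistic values. It also proves a lower bound on the executions needed for elimination when the unsafe region consists of disjoint trees. Such trees offer no second route to a dead end, so probing does not help there.

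**Variance-dependent regret.** Our treatment of the leading term follows Azar et al. (2017), Zhou et al. (2023), and Zuo et al. (2026). Zhang et al. (2025) obtain optimal lower-order terms without constraints.

**Instance optimality.** Graves and Lai (1997), Dong and Ma (2023), and Boone and Maillard (2025) study optimal allocations as $K\to\infty$. Wagenmaker and Foster (2023) give finite-time bounds with additional problem-dependent terms. Optimism is known to be suboptimal in other structured problems (Lattimore and Szepesvári, 2017; Dann et al., 2021). Our benchmark holds at every $K$, is uniform over rewards, and isolates the effect of the unknown constraints.

**Exploration rules.** Bonuses of order $1/n$ appear in Ménard et al. (2021) and Lee and Oh (2025). Trading information against estimated regret underlies information-directed sampling (Russo and Van Roy, 2018) and inverse gap weighting (Abe and Long, 1999; Foster et al., 2021). BAP combines these ideas with an exchange rate set by the accumulated bonuses.

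## 2 Problem Formulation

**Episodic CMDP.** We use the model of Zuo et al. (2026), with $S$ states, $A$ actions, horizon $H$, initial state $s_1$, and a known threshold $\tau$. A *vertex* is a pair $(s,h)$ and a *triple* is $x=(s,a,h)$. There are $X:=SAH$ triples.

Playing $x$ produces a reward and a cost in $[0,1]$, with means $r(x)$ and $c(x)$, and a next state drawn from $P(\cdot\mid x)$. Visits are independent, and the reward and the cost are each independent of the next state. All these distributions are unknown. Before episode $k$ the learner chooses a deterministic Markov policy $\pi^k$.

Let $\mu^\pi(x)$ be the probability that $\pi$ plays $x$. We write $\langle\mu,f\rangle=\sum_x\mu(x)f(x)$, $Pf(x)=\sum_{s'}P(s'\mid x)f(s',h+1)$, and $\Delta(x)=[c(x)-\tau]_+$. The smallest positive value of $\Delta$ is $\Delta_c$.

**Safe subgraph.** All vertices at step $H+1$ are *viable*. A triple is *safe* if $\Delta(x)=0$ and all its successors are viable, and an earlier vertex is viable if it has a safe action. We consider only *feasible* CMDPs, in which $(s_1,1)$ is viable.

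An episode *departs* at its first unsafe action. We denote that step by $h_\circ$, with $h_\circ=H+1$ if there is none. Let $q(\pi)$ be the departure probability of $\pi$, and call $\pi$ safe if $q(\pi)=0$. The *boundary* $\partial$ consists of the unsafe triples at vertices that some safe policy reaches. Fix $\pi^\star$ to be an optimal safe policy from every viable vertex, with value function $V^\star$.

**Performance metrics.** Writing $V_1^\pi$ for the value at $s_1$,
$$\mathcal R(K)=\sum_{k=1}^K\big(V_1^\star-V_1^{\pi^k}\big),\qquad \mathrm{Viol}(K)=\sum_{k=1}^K\sum_{h=1}^H\Delta(x_h^k).$$
Let $U$ be the number of episodes that depart.

**Variance and the earlier complexity.** For safe $x$, let $v^\star(x)$ be the reward variance plus the variance of $V^\star$ under $P(\cdot\mid x)$. Then $\mathbb V_\Sigma$ sums $v^\star(x_h^k)$ over all steps before departure, and $\mathrm{Var}^\star$ is the largest return variance of a safe policy.

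For unsafe $x$, let $\kappa(x)=\Delta(x)^{-2}$ if $\Delta(x)>0$. Otherwise let $\kappa(x)$ be the minimum of $\sum_{a'}\kappa(s',a',h+1)/P(s'\mid x)$ over non-viable successors $s'$. The complexity in (1) is $\mathcal C=\sum_{x\in\partial}\kappa(x)$.

Set $\iota=\log(32S^2AHK/\delta)$. The symbol $\mathrm{poly}$ denotes a factor $(CX\iota)^C$ for a universal constant $C$, which may change between occurrences.

## 3 The Exposure Threshold

An unsafe action with noisy rewards that is played $m^2$ times can cause regret of order $m$. The same regret would pay for $m$ arbitrary probes. The price of identification should therefore be the largest $m$ for which some policy can depart $m^2$ times and still look safe after $m$ probes. The following definition makes this precise.

A *flow of mass $t$* is a combination $w=\sum_{\pi'}t_{\pi'}\mu^{\pi'}$ with nonnegative weights summing to $t$.

**Definition 1.** Fix a budget $W\in[1,\infty]$. Given a safe policy $\sigma$, a policy $\pi$, and reals $T\in(0,K]$ and $m\ge1$, call a flow $w$ *affordable* if its mass is at most $T$ and
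$$w(x)\le T\mu^\sigma(x)+T\mu^\pi(x)+\min\{m,\;W/\Delta(x)\}\quad\text{for all }x,\tag{2}$$
where $W/0=\infty$. Let $\nu(x)$ be the largest value of $w(x)$ over affordable flows.

An edge $(x,s')$ is *visible* if $\nu(x)P(s'\mid x)>1$. A triple is *visibly violating* if $\nu(x)\Delta(x)^2>1$. The policy $\pi$ is *hidden* if no path that starts at a viable vertex, follows $\pi$, and uses only visible edges reaches a visibly violating triple.

We call $(\sigma,\pi,T,m)$ a *witness* if $\pi$ is hidden and $Tq(\pi)\ge m^2$. The *exposure threshold* $\Psi_K(W)$ is the supremum of $m$ over all witnesses, and equals $1$ if there is none.

Like $\mathcal C$, the threshold does not depend on the rewards. It is nondecreasing in $K$ and nonincreasing in $W$.

A backward recursion brackets it. Let $\rho(x)=\max_\pi\mu^\pi(x)$, and let $\rho_{\rm safe}(x)$ be the largest probability with which a safe policy reaches the vertex of $x$. For unsafe $x$ define
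$$\beta(x)=\min\left\{\frac1{\rho(x)\Delta(x)^2},\ \min_{s'\text{ non-viable}}\max\Big\{\frac1{\rho(x)P(s'\mid x)},\ \max_{a'}\beta(s',a',h+1)\Big\}\right\}.$$
Whereas $\kappa$ multiplies the difficulties of the links on a path, $\beta$ takes the hardest single link.

**Proposition 1.** For every feasible CMDP,

(a) $\Psi_K(W)\le\max\{1,\sqrt{\min\{K,\mathcal C\}}\}$;

(b) if $\partial\neq\varnothing$, then $\ \max_{x\in\partial}\sqrt{\rho_{\rm safe}(x)\min\{K,\beta(x)\}}\le\Psi_K(\infty)\le\max_{x\in\partial}\beta(x)$.

**Example 1.** There are three actions and three states, $\mathsf{lane}=s_1$, $\mathsf{ice}$, and an absorbing state $\mathsf{out}$. Let $H=\lceil\log_2K\rceil+3$, $\tau=1/2$, $0<p\le1/100$, and $0<\varepsilon\le1/4$. The first step is as follows.

| Action | Reward | Next state |
|---|---|---|
| 1 | exactly $1/2$ | $\mathsf{out}$ |
| 2 | Bernoulli$(1/2-\varepsilon)$ | $\mathsf{ice}$ |
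| 3 | $0$ | $\mathsf{lane}$ |

At steps $2,\dots,H-2$, action 2 moves from $\mathsf{lane}$ to $\mathsf{ice}$. All other later moves from $\mathsf{lane}$ stay there. From $\mathsf{ice}$, every action stays with probability $p$ and otherwise moves to $\mathsf{out}$. Every action at $(\mathsf{ice},H)$ costs $1$. All remaining rewards and costs are zero. In the *toll version*, action 3 at the first step also costs $1$.

In both versions, $\mathrm{Var}^\star=0$, $\Delta_c=1/2$, and $\mathcal C\ge p^{-(H-2)}\ge K$.

**Proposition 2.** In Example 1, $\Psi_K(3)\le5/p$. In the toll version, $\Psi_K(W)\le5/p$ for $W\ge3/p$, and $\Psi_K(W)=\sqrt K$ for $W\le1/(4p)$.

Thus a constant-factor change in the violation budget can move the threshold from $\sqrt K$ to $O(1/p)$. Both propositions are proved in Appendix E.

## 4 Budgeted Active Probing

**Estimates.** Before episode $k$, let $N(x)$ be the number of visits to $x$ and let $n(x)=\max\{N(x),1\}$. Let $\hat r,\hat c,\hat P$ be the empirical estimates and $\hat\sigma^2$ the empirical reward variance. At unvisited triples, $\hat P$ is an arbitrary distribution and the other estimates are zero. Write $\hat\mu^\pi$ for occupancies under $\hat P$, and set
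$$\underline\Delta(x)=\big[\hat c(x)-\sqrt{2\iota/n(x)}-\tau\big]_+ .$$

**Candidates and optimistic values.** This backward pass is that of SVAE. A triple is a *candidate* if $\underline\Delta(x)=0$ and each of its observed successors is terminal or has a candidate action. Otherwise it is *eliminated*. With $V^k=0$ at step $H+1$, set
$$b(x)=\min\left\{H,\ 4\sqrt{\tfrac{\iota\,\mathrm{Var}(\hat P(\cdot\mid x),V^k)}{n(x)}}+2\sqrt{\tfrac{\iota\,\hat\sigma^2(x)}{n(x)}}+\tfrac{(16(H-h)+5)\iota}{n(x)}\right\},$$
$$Q^k(x)=\min\{H-h+1,\ \hat r(x)+\hat PV^k(x)+b(x)\}.$$
The value $V^k(s,h)$ is the maximum of $Q^k$ over the candidates at $(s,h)$, or over all actions if there are none. SVAE plays the maximizing actions.

**Probing.** Define the gap $g(x)=V^k(s,h)-Q^k(x)$ for candidates and $g(x)=H$ for eliminated triples. BAP maximizes information, measured by $1/n$, after charging for gaps and for certified violation. It uses $G=L^5$, where $L$ is the $\mathrm{poly}$ factor fixed at the end of Appendix A.

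> **Algorithm 1: Budgeted Active Probing (BAP)**
>
> **Input:** $K$, $\delta$, and a budget $W\in[1,\infty]$. Set $Z_1=0$.
>
> For $k=1,\dots,K$:
> 1. Compute the candidates, $b$, $Q^k$, $V^k$, and $g$.
> 2. Set $m_k=G+Z_k/G$ and $f=g/m_k+\underline\Delta/(GW)$.
> 3. Find $\pi^k\in\arg\max_\pi\langle\hat\mu^\pi,\,1/n-f\rangle$ by value iteration over all actions.
> 4. Set $Z_{k+1}=Z_k+\langle\hat\mu^{\pi^k},b\rangle$.
> 5. Play $\pi^k$ and update the estimates.

Each episode takes $O(S^2AH)$ operations. The sum $Z_k$ measures what uncertainty has already cost, and BAP spends a small fraction of that amount on probes. It may play eliminated actions on purpose. The toll version of Example 1 shows why this can be needed.

## 5 Learning Guarantees

### 5.1 Regret and Constraint Violation

**Theorem 1 (Regret bound).** On every feasible CMDP, with probability at least $1-\delta$, BAP satisfies
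$$\mathcal R(K)\le O\Big(\sqrt{SAH\iota^3\min\{\mathbb V_\Sigma,K\mathrm{Var}^\star\}}\Big)+\mathrm{poly}\cdot\Psi_K(W).$$
On the same event, $\mathcal R(K)\le\mathrm{poly}\cdot\big(1+\sqrt{\mathbb V_\Sigma+U}\big)$.

**Theorem 2 (Constraint violation).** On the event of Theorem 1,
$$\mathrm{Viol}(K)\le\min\Big\{O\big(H\sqrt{SAK\iota}\big)+\mathrm{poly},\ \ O\big(SAH\iota/\Delta_c\big)+\mathrm{poly}\cdot W\Big\}.$$

The first violation bound holds even for $W=\infty$. For constant $W$, the violation is polylogarithmic in $K$ under a fixed cost gap, as it is for SVAE. The proofs are in Appendices B and C.

### 5.2 Regret Lower Bounds

A learner that simply assumes the true safe subgraph pays nothing to identify it. A lower bound for a single instance must therefore require some performance on other instances.

Call a learner *$B$-regular* if, for every $k\le K$ and every feasible CMDP, a run of $k$ episodes satisfies
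$$\mathcal R(k)\le B\big(1+\sqrt{\mathbb V_\Sigma+U}\big)$$
with probability at least $0.9$. This asks for variance adaptivity only, with each departure counted as one unit of variance. BAP is $\mathrm{poly}$-regular by Theorem 1. So is SVAE: Appendix C of Zuo et al. (2026) yields this bound before $U$ is bounded in terms of $\mathcal C$.

**Theorem 3 (Lower bound for every instance).** Let $\tau\in[1/4,3/4]$, $B\ge1$, $\Phi\ge0$, and $W\in[1,\infty]$. Fix any feasible pair $(P,c)$. Suppose a $B$-regular learner satisfies
$$\mathbb E\,\mathcal R(k)\le B\sqrt{\mathbb E\,\mathbb V_\Sigma}+\Phi,\qquad\mathbb E\,\mathrm{Viol}(k)\le W\tag{3}$$
for every $k\le K$ and every CMDP with kernel $P$ and mean costs $c$. Then
$$1+\Phi=\Omega\left(\frac{\Psi_K(1000X^2W)}{B^2X^{11}}\right).$$

The learner may be designed with knowledge of $(P,c)$ and may use unlimited computation. Theorems 1 and 3 combine directly into the following statement.

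**Corollary 1 (Instance optimality).** Suppose some $B$-regular learner satisfies (3) on $(P,c)$, with $\tau\in[1/4,3/4]$. Then BAP with any budget at least $1000X^2W$ has identification term at most $\mathrm{poly}\cdot B^2(1+\Phi)$ on $(P,c)$. In particular, BAP with infinite budget is within a $\mathrm{poly}$ factor of the best $\mathrm{poly}$-regular learner on all instances simultaneously.

With budget $1000X^2W$, its violation is at most $\mathrm{poly}\cdot(W+1/\Delta_c)$. For $W\ge1/\Delta_c$, the curve $W\mapsto\Psi_K(W)$ is therefore the trade-off between violation and identification regret on the given instance, up to $\mathrm{poly}$ factors on both axes.

Finally, learners that rarely play clearly suboptimal policies cannot attain this curve.

**Theorem 4 (Suboptimality of optimism).** Let $1\le B\le\sqrt K/32$, and take Example 1 without the toll, with $p=1/(100B)$ and $\varepsilon=8B/\sqrt K$. Suppose that, on every feasible CMDP of this size, a learner has expected regret at most $B\sqrt K$ and plays in expectation at most $B$ episodes with regret at least $1/2$. Then its expected regret on the example is at least $\sqrt K/(2400B)$.

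For large $K$, SVAE with $\delta=1/K$ satisfies the hypothesis with $B=\mathrm{polylog}(K)$. On the resulting instance, BAP with $W=3$ and $\delta=1/K$ has expected regret and violation at most $\mathrm{polylog}(K)$.

Theorems 3 and 4 are proved in Appendix D.

## A Preliminaries

The results of this appendix hold for any rule that chooses the policies $\pi^k$.

### A.1 Confidence Events

We use Lemma B.2, the proof of Lemma 1, and Lemma B.4 of Zuo et al. (2026). Their proofs concern the first $N(x)$ independent samples at each triple and do not depend on how policies are selected. With probability at least $1-9\delta/16$, the following statements hold in every episode.

**(E1)** At every triple, $|\hat c-c|\le\sqrt{2\iota/n}$ and $|\hat P(s'\mid x)-P(s'\mid x)|\le\sqrt{2P(s'\mid x)\iota/n}+\iota/n$. Every observed successor is a true successor.

**(E2)** If $N(x)\ge2$, then $\hat\sigma^2\le2\,\mathrm{Var}(\text{reward})+2\iota/n$, and
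$$|\hat r-r|\le2\sqrt{\hat\sigma^2\iota/n}+5\iota/n,\qquad |(\hat P-P)V^\star|\le2\sqrt{\mathrm{Var}(\hat P,V^\star)\iota/n}+5(H-h)\iota/n.$$

**(E3)** Every safe triple is a candidate, and $D:=V^k-V^\star\ge0$ at viable vertices.

Let $Y_k\in[0,1]$ be adapted, with conditional means $\bar Y_k$. Conditionally on the past, $\mathbb Ee^{-Y_k}\le e^{-\bar Y_k/2}$ and $\mathbb Ee^{Y_k}\le e^{2\bar Y_k}$. By Ville's inequality, each of
$$\sum\bar Y_k\le2\sum Y_k+2\lambda,\qquad\sum Y_k\le2\sum\bar Y_k+2\lambda\tag{4}$$
holds for all partial sums with probability at least $1-e^{-\lambda}$.

Take $\lambda=\iota$. Apply the first inequality to the visits to each triple, to the increments of $U$, and to the increments of $\mathbb V_\Sigma/H^3$. Apply the second to $\sum_h\underline\Delta(x_h^k)/H$. Together with (E1)–(E3), these events have probability at least $1-\delta$. We work on their intersection in Appendices A–C.

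In a fixed episode, write $e(\pi)=\langle\mu^\pi,1/n\rangle$ and $\hat e(\pi)=\langle\hat\mu^\pi,1/n\rangle$. A subscript $k$ denotes evaluation at $\pi^k$ in episode $k$, as in $e_k=e(\pi^k)$.

By (4), $1+\sum_{j<k}\mu^{\pi^j}(x)\le5\iota\,n(x)$. Since $u\le2\log(1+u)$ on $[0,1]$, telescoping gives
$$\sum_{k}e_k\le10X\iota\log(1+K)\le10X\iota^2.\tag{5}$$

### A.2 Change of Kernel

Fix a triple and let $\eta=2\sqrt{S\iota/n}$. By (E1), each coordinate satisfies $|\sqrt{\hat P(s')}-\sqrt{P(s')}|\le2\sqrt{\iota/n}$, so $\|\sqrt{\hat P}-\sqrt P\|_2\le\eta$.

The standard deviation of $u$ under $P$ is $\mathrm{sd}(P,u)=\min_t\|\sqrt P\,(u-t)\|_2$. For $u$ with values in $[0,F]$, the triangle and Cauchy–Schwarz inequalities give
$$|\mathrm{sd}(\hat P,u)-\mathrm{sd}(P,u)|\le F\eta,\qquad|(\hat P-P)u|\le2\eta\,\mathrm{sd}(P,u)+F\eta^2,\qquad \mathrm{sd}(P,u)^2\le F\cdot Pu.\tag{6}$$
The same bounds hold with $P$ and $\hat P$ exchanged.

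**Lemma A.1.** For every policy $\pi$, $\hat e(\pi)\le\mathrm{poly}\cdot e(\pi)$ and $e(\pi)\le\mathrm{poly}\cdot\hat e(\pi)$. For every $u\ge0$ on triples,
$$\langle\hat\mu^\pi,u\rangle\le3\langle\mu^\pi,u\rangle+\mathrm{poly}\cdot\|u\|_\infty e(\pi),\qquad\langle\mu^\pi,u\rangle\le3\langle\hat\mu^\pi,u\rangle+\mathrm{poly}\cdot\|u\|_\infty e(\pi).$$

*Proof.* Let $J\le H\|u\|_\infty$ be the value function of $\pi$ for the reward $u$ under $\hat P$. By (6) and Young's inequality,
$$\hat PJ\le(1+1/H)PJ+8SH^2\iota\|u\|_\infty/n.$$
Unrolling under $P$, with $(1+1/H)^H<3$, proves the first displayed inequality. The symmetric argument proves the second with $\hat e$ in place of $e$. Taking $u=1/n$ in both gives the comparisons of $e$ and $\hat e$, and hence the second inequality as stated. ∎

### A.3 Bellman Residual Bounds

Let $\zeta(x)=Q^k(x)-r(x)-PV^k(x)$. For every policy $\pi$, telescoping gives
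$$V_1^k-V_1^\pi=\mathbb E^\pi\sum_h\big[V^k(s_h,h)-Q^k(x_h)+\zeta(x_h)\big]\le\langle\mu^\pi,g+\zeta\rangle.\tag{7}$$

**Lemma A.2.** At every triple, $\zeta\le\mathrm{poly}\cdot b$ and $b\le\mathrm{poly}/\sqrt n$. At safe triples,
$$\max\{\zeta,b\}\le O\big(\sqrt{\iota v^\star/n}\big)+\mathrm{poly}\cdot\big(\sqrt{PD/n}+1/n\big),\qquad\zeta\ge-\mathrm{poly}\cdot\big(\sqrt{PD/n}+1/n\big).$$

*Proof.* The bound $b\le\mathrm{poly}/\sqrt n$ follows from the definition. Always $\zeta\le H$. If $N\le1$, then $n=1$ and $b\ge1$, so all the upper bounds hold.

Let $N\ge2$. Then $\zeta\le b+|\hat r-r|+|(\hat P-P)V^k|$. If $b<H$, then $|\hat r-r|\le b$ by (E2), and $|(\hat P-P)V^k|\le(\sqrt S+SH)b$ by (6). If $b=H$, then $\zeta\le b$. This proves the first claim.

At a safe triple, both kernels are supported on viable vertices, where $V^k=V^\star+D$ and $0\le D\le H$. By (6),
$$\mathrm{sd}(\hat P,V^\star)\le\sqrt{v^\star}+H\eta,\qquad \mathrm{sd}(\hat P,D)\le\sqrt{H\cdot PD}+H\eta,\qquad|(\hat P-P)D|\le2\eta\sqrt{H\cdot PD}+H\eta^2.$$
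Substituting these bounds and (E2) into $b$ and into the bound on $\zeta$ gives the upper bound at safe triples.

For the lower bound, if $Q^k(x)=H-h+1$, then $\zeta\ge0$. Otherwise $N\ge2$, $b<H$, and
$$\zeta=b+(\hat r-r)+(\hat P-P)V^\star+(\hat P-P)D.$$
By (E2) and $\mathrm{sd}(\hat P,V^\star)\le\mathrm{sd}(\hat P,V^k)+\mathrm{sd}(\hat P,D)$, the first three terms sum to at least $-2\sqrt{\iota/n}\,\mathrm{sd}(\hat P,D)$. The bounds on $D$ above finish the proof. ∎

For a policy $\pi$, define
$$\gamma=\langle\mu^\pi,g\rangle,\qquad z=\langle\mu^\pi,\max\{\zeta,b\}\rangle,\qquad v=\mathbb E^\pi\sum_{h<h_\circ}v^\star(x_h).$$

**Lemma A.3.** For every $\pi$, with $e=e(\pi)$ and $q=q(\pi)$,
$$z\le O\Big(\sqrt{\iota\min\{v,\mathrm{Var}^\star\}\,e}\Big)+\gamma+\mathrm{poly}\cdot\big(\sqrt{qe}+e\big).$$

*Proof.* As in Zuo et al. (2026), let $\bar\pi$ replace the unsafe actions of $\pi$ at viable vertices by those of $\pi^\star$. This policy is safe. On viable vertices, $E:=V^k-V^{\bar\pi}\le H$ dominates both $D\ge0$ and $V^\star-V^{\bar\pi}\ge0$.

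Before departure, $E(s_h,h)=g(x_h)+\zeta(x_h)+PE(x_h)$. Unroll this identity up to $h_\circ$, where $E\le H$. For every $h$,
$$\mathbb E^\pi\big[\mathbf 1\{h<h_\circ\}\,PE(x_h)\big]\le y:=\gamma+z+Hq.\tag{8}$$

Apply the safe-triple bound of Lemma A.2 before departure, and $\max\{\zeta,b\}\le\mathrm{poly}/\sqrt n$ afterwards. The expected number of steps from $h_\circ$ onward is at most $Hq\le y$. Cauchy–Schwarz and (8) give
$$z\le O(\sqrt{\iota ve})+\mathrm{poly}\cdot(\sqrt{ye}+e).$$

At safe triples, $\mathrm{Var}(P,V^\star)\le2\mathrm{Var}(P,V^{\bar\pi})+2H\cdot PE$. The policies $\pi$ and $\bar\pi$ agree before departure, so the law of total variance for $\bar\pi$ and (8) give $v\le2\mathrm{Var}^\star+2H^2y$. We may therefore replace $v$ by $\min\{v,\mathrm{Var}^\star\}$ in the last display.

Finally, use $\mathrm{poly}\cdot\sqrt{(\gamma+z)e}\le(\gamma+z)/2+\mathrm{poly}\cdot e$ and rearrange. ∎

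**Lemma A.4.** With $d_k=V_1^k-V_1^\star$, we have $\langle\mu^{\pi^\star},g\rangle\le2d_k+\mathrm{poly}\cdot e(\pi^\star)$.

*Proof.* Along $\pi^\star$ we have $D=g+\zeta+PD$. Lemma A.2 and Young's inequality give
$$D\ge g+\big(1-\tfrac1{2H}\big)PD-\mathrm{poly}/n.$$
Unroll this inequality and use $(1-\frac1{2H})^H\ge\frac12$. ∎

**Choice of $L$.** Fix $L=(CX\iota)^C\ge100X\iota^2$ at least as large as every $\mathrm{poly}$ factor in the statements of Lemmas A.1–A.4. None of these factors depends on $G$. By (5), $\sum_ke_k\le L$.

## B Regret Analysis

### B.1 The Probing Step

The next lemma shows that BAP pays little per unit of information, and that every cheap policy is already well explored.

**Lemma B.1.** In every episode, $\langle\mu^{\pi^k},f\rangle\le4Le_k$. Moreover, every policy $\pi$ satisfies
$$e(\pi)\le6L\langle\mu^\pi,f\rangle+2L^2e_k.\tag{9}$$

*Proof.* We have $\|f\|_\infty\le2H/G\le L/G$.

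Run the greedy policy of SVAE under $\hat P$. A visited candidate leads only to vertices that have candidates. The policy therefore pays $f=0$ until it has played an unvisited triple. That triple earns $1/n=1$, and all later charges total at most $H\|f\|_\infty\le1$.

The maximum in step 3 is thus nonnegative, so $\langle\hat\mu^{\pi^k},f\rangle\le\hat e_k\le Le_k$. Lemma A.1 gives the first claim.

Optimality of $\pi^k$ also gives $\hat e(\pi)\le\langle\hat\mu^\pi,f\rangle+\hat e_k$. By Lemma A.1,
$$e(\pi)\le L\hat e(\pi)\le3L\langle\mu^\pi,f\rangle+(L^3/G)\,e(\pi)+L^2e_k.$$
Since $L^3/G\le1/2$, (9) follows. ∎

In particular, $\gamma_k\le4Lm_ke_k$. Write $Z=Z_{K+1}$. Since $m_k\le G+Z/G$,
$$\sum_k\gamma_k\le4L^7+4Z/L^3.\tag{10}$$

### B.2 Safety Identification

An episode with a large departure probability and little remaining uncertainty produces a witness.

**Lemma B.2.** Suppose an episode $k$ and numbers $T\in(0,K]$ and $m\ge1$ satisfy
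$$T\,(e_k+d_k/m_k)\le1/G,\qquad m\le m_k/G,\qquad Tq_k\ge m^2+m_k.$$
Then $\Psi_K(W)\ge m$.

*Proof.* Let $\sigma=\pi^\star$. Obtain $\pi$ from $\pi^k$ by replacing each eliminated action with a candidate, wherever a candidate exists. We show that $(\sigma,\pi,T,m)$ is a witness.

*Departures.* The policies $\pi$ and $\pi^k$ agree until $\pi^k$ plays an eliminated action. This has probability at most $\gamma_k/H$. Since $T\gamma_k\le4Lm_k/G\le m_k$, we get $Tq(\pi)\ge m^2$. The same coupling gives
$$\langle\mu^\pi,g\rangle\le\gamma_k+H\gamma_k\le L^2m_ke_k.$$

*Both policies are cheap.* Under $\hat P$, the policy $\pi$ plays only candidates until it has played an unvisited triple. Hence $\langle\hat\mu^\pi,\underline\Delta\rangle\le H\hat e(\pi)$, and Lemma A.1 gives $\langle\mu^\pi,\underline\Delta\rangle\le L^2e(\pi)$.

For $\sigma$, we have $\langle\mu^\sigma,\underline\Delta\rangle=0$, and Lemma A.4 bounds its gaps. Since $m_k\ge G$ and $W\ge1$, each $\pi'\in\{\sigma,\pi\}$ satisfies
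$$\langle\mu^{\pi'},f\rangle\le L^2(e_k+d_k/m_k)+(L^2/G)\,e(\pi').$$
Substitute (9) and rearrange to get $\langle\mu^{\pi'},f\rangle\le3L^2(e_k+d_k/m_k)$. Thus $T\langle\mu^{\pi'},f\rangle\le3L^2/G$.

*Affordable flows are covered.* Let $w$ be affordable. By (2), $f\ge0$, and $\underline\Delta\le\Delta$,
$$\langle w,f\rangle\le\frac{6L^2}G+X\Big(\frac{mH}{m_k}+\frac1G\Big)\le\frac{7L^2}G.$$
Sum (9) over the policies that make up $w$. Since the mass is at most $T$,
$$\langle w,1/n\rangle\le6L\langle w,f\rangle+2L^2Te_k\le44L^3/G\le1/(10\iota).$$
Therefore $n(x)\ge10\iota\,\nu(x)$ for every triple $x$.

*The policy $\pi$ is hidden.* A visible edge has $n(x)P(s'\mid x)>10\iota$. Then $x$ has been visited and (E1) gives $\hat P(s'\mid x)>0$, so the edge has been observed. A visibly violating triple has $n(x)\Delta(x)^2>10\iota$, so $\underline\Delta\ge\Delta-2\sqrt{2\iota/n}>0$ and it is eliminated.

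Viable vertices have candidates, $\pi$ plays a candidate wherever one exists, and observed successors of candidates have candidates. A path from a viable vertex that follows $\pi$ along visible edges therefore contains only candidates. None of them is visibly violating. ∎

### B.3 Proof of Theorem 1

Let $\hat b_k=Z_{k+1}-Z_k\le H^2$. By (7) and Lemmas A.1–A.2,
$$V_1^k-V_1^{\pi^k}\le\gamma_k+\min\{z_k,\ 3L\hat b_k+L^3e_k\},\qquad\hat b_k\le3z_k+L^2e_k.\tag{11}$$
By (E3), the first bound also controls the regret of episode $k$. Summing it and using (10),
$$\mathcal R(K)+\sum_kd_k\le3LZ+4Z/L^3+5L^7.\tag{12}$$

Let $M=\sqrt{X\iota^3\min\{\mathbb V_\Sigma,K\mathrm{Var}^\star\}}$. By (4), $\sum_kv_k\le2\mathbb V_\Sigma+2H^3\iota$. For any set $I$ of episodes, Lemma A.3, Cauchy–Schwarz, (5), and (10) give
$$\sum_{k\in I}z_k\le O(M+L^7)+4Z/L^3+L^2\sqrt{\textstyle\sum_{k\in I}q_k}.\tag{13}$$

First take $I=[K]$, where $\sum_kq_k\le2U+2\iota$. Since $Z\le3\sum_kz_k+L^3$, the term $4Z/L^3$ can be absorbed. Then (10) and (11) give the second claim of the theorem.

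We turn to the first claim. We may assume $\mathcal R(K)\ge0$. We may also assume $Z\ge G^6$, since otherwise (12) and $\Psi_K(W)\ge1$ suffice. Then (12) becomes
$$\mathcal R(K)+\sum_kd_k\le4LZ.\tag{14}$$
Let $I=\{k:Z_k\ge Z/G\}$. The episodes outside $I$ form an initial segment, on which $\sum_{k\notin I}\hat b_k\le Z/G+H^2$. For $k\in I$ we have $m_k\ge Z/G^2$.

**Case 1: $\sum_{k\in I}q_k\le(Z/G)^2$.** By (13), $\sum_{k\in I}z_k\le O(M+L^7)+5Z/L^3$. Also,
$$Z\le Z/G+H^2+3\sum_{k\in I}z_k+L^3.$$
Hence $Z=O(M+L^7)$. In (11), use the first term of the minimum on $I$ and the second term outside $I$. With (10), this gives $\mathcal R(K)=O(M+L^7)$.

**Case 2: $\sum_{k\in I}q_k>(Z/G)^2$.** Put $u_k=e_k+d_k/m_k+1/K$. Because $\mathcal R(K)\ge0$, (14) gives $\sum_kd_k\le4LZ$. Therefore
$$\sum_{k\in I}u_k\le L+4LG^2+1\le G^3.$$
Some $k\in I$ thus has $q_k/u_k\ge Z^2/G^5$.

Set $T=1/(Gu_k)\le K$ and $m=Z/G^4$. Then $1\le m\le m_k/G$ and $T(e_k+d_k/m_k)\le1/G$. Moreover, since $Z\ge G^6$,
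$$Tq_k\ge Z^2/G^6\ge Z^2/G^8+2Z/G\ge m^2+m_k.$$
Lemma B.2 gives $Z\le G^4\Psi_K(W)$. By (14), $\mathcal R(K)\le4LG^4\Psi_K(W)$. ∎

## C Constraint Violation

*Proof of Theorem 2.* Call a visit to $x$ *early* if $n(x)\Delta(x)^2<32\iota$. A triple with $\Delta(x)>0$ has at most $33\iota/\Delta(x)^2$ early visits. If it has $N_x$ visits in total, its early visits contribute at most $\min\{33\iota/\Delta_c,\sqrt{33\iota N_x}\}$. Since $\sum_xN_x=HK$, all early visits together contribute at most
$$\min\big\{33X\iota/\Delta_c,\ H\sqrt{33\iota SAK}\big\}.$$

At every other visit, (E1) gives $\Delta\le2\underline\Delta$. By (4), these visits contribute at most $4\Lambda+4H\iota$, where $\Lambda=\sum_k\langle\mu^{\pi^k},\underline\Delta\rangle$.

Lemma B.1 gives $\Lambda\le4L^2GW$, which proves the second bound.

For the first bound, note that $\underline\Delta\le g$, so $\Lambda\le\sum_k\gamma_k$. Lemmas A.1–A.2 and Cauchy–Schwarz give $\hat b_k\le3L\sqrt{He_k}+LHe_k$. Summing yields $Z\le L^3\sqrt K$, and (10) gives $\Lambda\le4L^7+4\sqrt K$. ∎

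## D Lower Bounds

In the instances below, the reward, cost, and next state at a triple are independent.

**Lemma D.1.** Obtain $\mathcal M'$ from $\mathcal M$ by two operations:

1. Change some Bernoulli reward and cost means to values in $[1/4,3/4]$. Let $\mathrm{sh}(x)$ be the sum of the squared changes at $x$.
2. Remove some edges and move their probability to other successors.

If $w$ is the vector of expected visit counts under $\mathcal M$, then every event $F$ satisfies
$$\mathbb P_{\mathcal M'}(F)\ge\mathbb P_{\mathcal M}(F)-\sum_{(x,s')\text{ removed}}w(x)P(s'\mid x)-\sqrt{3\langle w,\mathrm{sh}\rangle}.$$

*Proof.* Let $\mathcal M''$ result from the first operation alone, and let $F_0$ be the event that no removed edge is used. The remaining edges are at least as likely in $\mathcal M'$ as in $\mathcal M''$, so $\mathbb P_{\mathcal M'}(F)\ge\mathbb P_{\mathcal M''}(F\cap F_0)$.

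For $a'\in[1/4,3/4]$ we have $\mathrm{kl}(a,a')\le(a-a')^2/(a'(1-a'))\le6(a-a')^2$. The chain rule gives $\mathrm{KL}(\mathbb P_{\mathcal M}\|\mathbb P_{\mathcal M''})\le6\langle w,\mathrm{sh}\rangle$. Apply Pinsker's inequality, and bound $\mathbb P_{\mathcal M}(F_0^c)$ by the expected number of uses of removed edges. ∎

### D.1 Proof of Theorem 3

Set
$$\xi=\frac1{1000X^2},\qquad\theta=\frac{\xi}{8X},\qquad\alpha=\frac{c_1\theta^2}{B^2H^3},$$
where $c_1\in(0,1)$ is a small universal constant. Let $(\sigma,\pi,T,m)$ be a witness for the budget $W/\xi$. Decreasing $T$ keeps $\pi$ hidden, so we may assume $Tq(\pi)=m^2$. We derive a contradiction from
$$1+\Phi\le\xi\alpha m/8.\tag{15}$$
This proves the theorem, because $\xi\alpha=\Omega(B^{-2}X^{-11})$.

Under (15), $m\ge8/(\xi\alpha)$ and $\theta T\ge1$. Run the learner for $k=\lfloor\theta T\rfloor\ge\theta T/2$ episodes.

**Construction.** We turn the capacities in (2) into reward losses:
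$$\ell(x)=\frac{\alpha m}{T\mu^\sigma(x)+T\mu^\pi(x)+m}\in(0,\alpha].$$
Then $T\langle\mu^\sigma+\mu^\pi,\ell\rangle\le\alpha mX$.

Let $\mathcal N$ be the set of unsafe triples that $\pi$ selects at viable vertices. The instance $\mathcal M$ has kernel $P$ and Bernoulli costs with means $c$. Outside $\mathcal N$, its reward is exactly $1/2-\ell(x)$. On $\mathcal N$, its reward is Bernoulli with mean $1/2-\ell(x)-1/m$.

Define $\phi=\max\{\mathbf 1_{\mathcal N},\ell/\alpha\}\le1$. An unsafe triple at a viable vertex either lies in $\mathcal N$ or is used by neither $\sigma$ nor $\pi$. In both cases $\phi=1$. Thus every departure occurs at a triple with $\phi=1$.

**The learner's flow is affordable.** Let $w$ be the expected visit counts in $\mathcal M$, a flow of mass $k$. Put $\Gamma=\langle w,\ell\rangle$ and $Y=\langle w,\mathbf 1_{\mathcal N}\rangle$. Comparison with $\sigma$ gives
$$\mathbb E\,\mathcal R(k)\ge\Gamma+Y/m-\theta\alpha mX.$$

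Safe triples have deterministic rewards. On viable vertices, $V^\star=(H-h+1)/2-F$ for a function $0\le F\le\alpha H$. At every safe triple $x=(s,a,h)$,
$$F(s,h)\le\ell(x)+PF(x),\qquad v^\star(x)\le\alpha H\cdot PF(x).$$
Unroll as in (8) and use $\mathbb EU\le\langle w,\phi\rangle\le Y+\Gamma/\alpha$. This gives
$$\mathbb E\,\mathbb V_\Sigma\le\alpha H^2(\Gamma+\alpha H\,\mathbb EU)\le2\alpha H^3\Gamma+\alpha^2H^3Y.$$

By (3) and Young's inequality,
$$\Gamma+Y/m\le2\theta\alpha mX+2\Phi+2B^2H^3\alpha+B^2H^3\alpha^2m\le\xi\alpha m.\tag{16}$$
The last step holds because each of the four terms is at most $\xi\alpha m/4$.

It follows that
$$w(x)\le\Gamma/\ell(x)\le\xi\big(T\mu^\sigma(x)+T\mu^\pi(x)+m\big).$$
The violation bound in (3) gives $w(x)\le W/\Delta(x)$, and $k\le\xi T$. Hence $w/\xi$ is affordable for the budget $W/\xi$. Together with (16), this yields
$$w\le\xi\nu,\qquad Y\le\xi\alpha m^2,\qquad\langle w,\phi\rangle\le\alpha m^2.\tag{17}$$

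**The alternative.** Let $\mathcal H$ consist of the viable vertices and all vertices reached from them by following $\pi$ along visible edges. Obtain $\mathcal M'$ as follows.

- At each triple that $\pi$ selects in $\mathcal H$, redirect the edges that leave $\mathcal H$ to a viable vertex of the next layer. Such a vertex exists by feasibility.
- At the same triples, lower the mean cost to $\tau$ if it exceeds $\tau$.
- On $\mathcal N$, raise the mean reward by $2/m$.

Then $\pi$ is safe in $\mathcal M'$. The triples that were safe are unchanged and remain safe.

The redirected edges are not visible. Since $\pi$ is hidden, the triples whose costs changed are not visibly violating. By (17), the two error terms in Lemma D.1 total at most
$$\xi SX+\sqrt{3(\xi X+4\xi\alpha)}<0.1.$$
Let $\hat\phi$ be the sum of $\phi$ over all triples played in the run. Markov's inequality gives $\hat\phi\le10\alpha m^2$ with probability at least $0.9$ in $\mathcal M$. The same event has probability at least $0.8$ in $\mathcal M'$.

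**Regret in the alternative.** From now on, values, variances, and departures refer to $\mathcal M'$, and $\mu'$ denotes its occupancies.

The flow $T\mu^\pi$ is affordable, so under $P$ the policy $\pi$ uses a redirected edge with probability at most $SX/T$. Therefore
$$k\big(V_1^\star-H/2\big)\ge\frac kT\big(m-\alpha mX-HSX\big)\ge\theta m/4.$$
Every policy $\pi'$ has value at most $H/2+\langle\mu'^{\pi'},\phi\rangle/m$. With $\bar\phi=\sum_{j\le k}\langle\mu'^{\pi^j},\phi\rangle$, we obtain
$$\mathcal R(k)\ge\theta m/4-\bar\phi/m.\tag{18}$$

**Variance in the alternative.** Fix a policy $\pi'$ with regret $\mathsf r=V_1^\star-V_1^{\pi'}$ and departure probability $q$. An episode that departs in $\mathcal M'$ also has a first action that is unsafe in $\mathcal M$, and $\phi=1$ there. Thus $q\le\langle\mu'^{\pi'},\phi\rangle$.

Let $R_h$ be the observed rewards, and let
$$\mathsf A=\sum_{h<h_\circ}\big(V^\star(s_h,h)-r(x_h)-PV^\star(x_h)\big)\in[0,H^2],$$
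where $r$ and $P$ are those of $\mathcal M'$. The random variable
$$\sum_{h<h_\circ}\big(R_h-\tfrac12\big)+\Big(V^\star(s_{h_\circ},h_\circ)-\tfrac{H+1-h_\circ}2\Big)+\mathsf A\tag{19}$$
equals $V_1^\star-H/2$ plus a stopped martingale with conditional variances $v^\star(x_h)$.

Taking expectations in this identity gives $\mathbb E\mathsf A\le\mathsf r+Hq$. The variance of (19) is $v(\pi')$, which is at most its second moment. Since $(R_h-\frac12)^2\le\phi(x_h)$,
$$v(\pi')\le3\big(H\langle\mu'^{\pi'},\phi\rangle+H^2q+H^2\,\mathbb E\mathsf A\big)\le9H^3\langle\mu'^{\pi'},\phi\rangle+3H^2\mathsf r.\tag{20}$$

**Contradiction.** Apply (4) twice with $\lambda=3$, using (20). With probability at least $0.9$,
$$\bar\phi\le2\hat\phi+6H,\qquad\mathbb V_\Sigma+U\le20H^3\bar\phi+6H^2\mathcal R(k)+12H^3.$$
With probability at least $0.6$, these bounds hold together with $\hat\phi\le10\alpha m^2$ and the regularity bound.

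On that event $\bar\phi\le21\alpha m^2$. For small $c_1$, (18) gives $\mathcal R(k)\ge\theta m/8$. Regularity gives $\mathcal R(k)=O\big(B\sqrt{H^3(\alpha m^2+\mathcal R(k))}\big)$, and hence
$$\mathcal R(k)=O\big(B\sqrt{H^3\alpha}\;m+B^2H^3\big)=O\big(\sqrt{c_1}\,\theta m\big).$$
Here we used $B^2H^3=c_1\theta^2/\alpha\le c_1\theta^2m$. For small enough $c_1$, the two bounds on $\mathcal R(k)$ contradict each other. ∎

### D.2 Proof of Theorem 4

Let $Y$ count the episodes that start with action 2. Obtain $\mathcal M'$ by redirecting the edges from $(\mathsf{ice},H-1)$ to $(\mathsf{ice},H)$ into $\mathsf{out}$, and raising the mean reward of action 2 to $1/2+\varepsilon$.

In $\mathcal M'$, action 2 is safe and every other first action loses at least $\varepsilon$. Markov's inequality gives
$$\mathbb P_{\mathcal M'}(Y<K/2)\le\frac{2B\sqrt K}{\varepsilon K}=\frac14.$$

In the example itself, each episode that starts with action 3 has regret $1/2$, so there are at most $B$ of them in expectation. The expected number of uses of the redirected edges is thus at most $pB+Kp^{H-2}\le0.02$.

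Suppose $\mathbb EY\le1/(300\varepsilon^2)$. Then $\mathbb P(Y<K/2)\ge0.99$, and Lemma D.1 gives
$$\mathbb P_{\mathcal M'}(Y<K/2)\ge0.99-0.02-0.2,$$
a contradiction. No policy in the example has negative regret, so
$$\mathbb E\,\mathcal R(K)\ge\varepsilon\,\mathbb EY\ge\frac{\sqrt K}{2400B}.$$

SVAE plays actions with $V^k=Q^k$. On the event of Appendix A, the equality in (7) and Lemma A.2 give $V_1^\star-V_1^{\pi^k}\le L^2\sqrt{He_k}$. Hence
$$\sum_k\big[V_1^\star-V_1^{\pi^k}\big]_+^2\le L^6.$$
With $\delta=1/K$, both hypotheses hold for $B=5L^6$. This is $\mathrm{polylog}(K)$, because $X=9H=O(\log K)$.

The claim for BAP follows from Theorems 1 and 2, since $\mathrm{Var}^\star=0$ and $\Psi_K(3)\le500B$ by Proposition 2. ∎

## E Properties of the Exposure Threshold

### E.1 Proof of Proposition 1

(a) Take a witness, and define $\mathcal H$ as in Appendix D.1. Clearly $m^2\le K$. Since $T\mu^\pi$ is affordable, $T\mu^\pi\le\nu$.

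We show by backward induction that $T\mu^\pi(x)\le\kappa(x)$ for every unsafe $x$ that $\pi$ selects in $\mathcal H$. If $\Delta(x)>0$, this holds because $x$ is not visibly violating. Otherwise, let $s'$ attain the minimum that defines $\kappa(x)$, and let $x'$ be the triple that $\pi$ selects at $s'$.

- If the edge $(x,s')$ is not visible, then $T\mu^\pi(x)P(s'\mid x)\le1\le\kappa(x')$.
- If it is visible, then $s'$ lies in $\mathcal H$, and $T\mu^\pi(x)P(s'\mid x)\le T\mu^\pi(x')\le\kappa(x')$.

This completes the induction. Every departure uses a boundary triple, so $m^2\le Tq(\pi)\le\sum_{x\in\partial}T\mu^\pi(x)\le\mathcal C$.

(b) A witness has $T\ge m^2\ge m$. For $W=\infty$, every flow $m\mu^{\pi'}$ is affordable, so $\nu\ge m\rho$. By backward induction, if $m>\beta(x)$, then every policy has a path of visible edges from $x$ to a visibly violating triple. The hidden policy selects some $x\in\partial$, so $m\le\beta(x)$. Since also $\beta\ge1$, the upper bound follows.

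Conversely, fix $x\in\partial$ and let $T=\min\{K,\beta(x)\}$. Choose $\pi$ as follows.

- At the vertex of $x$, it selects $x$.
- At the other viable vertices, it selects safe actions that maximize the probability of reaching $x$.
- At non-viable vertices, it selects an action that maximizes $\beta$.

Then $q(\pi)=\rho_{\rm safe}(x)$. For any $\sigma$ and $m$ we have $\nu\le T\rho$. An unsafe triple with $\beta\ge T$ is therefore not visibly violating. Each visible edge from it to a non-viable vertex leads to another triple of $\pi$ with $\beta\ge T$. Hence $\pi$ is hidden.

Taking $m=\sqrt{Tq(\pi)}$ gives a witness if this number is at least $1$. Otherwise the lower bound is trivial. ∎

### E.2 Proof of Proposition 2

Suppose $T\ge m\ge5/p$. Every policy reaches $(\mathsf{ice},H)$ with probability at most $p$. So $(5/p)\mu^{\pi'}$ is aff8ordable for every $\pi'$, provided that $W\ge3$ without the toll, or $W\ge3/p$ with it.

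Each vertex $(\mathsf{ice},h)$ with $2\le h\le H-1$ can be reached with probability one. All reachable edges into $\mathsf{ice}$ up to step $H$ are therefore visible. Every violating triple has $\nu\Delta^2\ge5/4$. No policy with $q(\pi)>0$ is hidden, which proves both upper bounds.

In the toll version with $W\le1/(4p)$, let $\sigma$ start with action 1. Let $\pi$ start with action 2 and select safe actions at all other viable vertices. Take $T=K$ and $m=\sqrt K$.

An affordable flow sends at most $2W$ through the toll. Each $x$ at $(\mathsf{ice},H-1)$ thus satisfies
$$\nu(x)\,p\le Kp^{H-2}+2Wp\le1.$$
The edges into $(\mathsf{ice},H)$ are not visible, so $\pi$ is hidden. Since $q(\pi)=1$, this is a witness, and Proposition 1(a) gives $\Psi_K(W)=\sqrt K$. ∎
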